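# Counting and Constructing the Maximal Combined Structures of Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $\mathcal G_1,\dots,\mathcal G_m$ be marginal structures of a decomposable graph $\mathcal G$ on $n$ variables. A theorem of Kim asserts that exactly one maximal combined structure (MCS) of these marginals contains $\mathcal G$. The assertion fails in general, and we replace it by an exact result. We describe all the MCSs that contain $\mathcal G$, give a formula for their number, and obtain a necessary and sufficient condition for uniqueness. We also characterize the graphs, decomposable or not, for which uniqueness holds under every choice of marginals. We then remove the assumption that $\mathcal G$ is known, or even exists. From the marginals alone, one can decide in time $(2n)^m(n+m)^{O(1)}$ whether there are no, one, or several decomposable MCSs containing a prescribed set of edges, and construct one when it exists. The existence problem becomes NP-complete if $m$ is unbounded, and already for $m=2$ if decomposability is dropped.

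Keywords: Complete coloring; Conflict graph; Dynamic programming; Junction tree; Marginal structure; Maximal combined structure

## 1 Introduction

When the variables of a large graphical model are studied in several groups, each group yields its own independence graph. A *combined structure* is a graph on all the variables that reproduces each of these graphs under marginalization. The edge-maximal combined structures, or MCSs, are of special interest because every other one is a submodel of an MCS.

Kim (n.d.) developed this approach for decomposable graphs. The main result of that article, its Theorem 4.3, has two parts:

(i) the true graph $\mathcal G$ lies in exactly one MCS of its marginals;

(ii) the same holds for every edge-subgraph of $\mathcal G$.

Kim (2006) studied the separators of MCSs further, and Kim and Lee (2008) proposed a separator-based search procedure. Recently Keret, Taeb and Shojaie (2026) treated the class of all undirected graphs with given marginals. They use mixed-integer programming to enumerate the class and to answer questions such as whether an edge is absent from all its members. They also cite later work of Kim and coauthors on reconstruction from exact marginals, which we know only through their description. We are not aware of an earlier count of MCSs, an exact condition for uniqueness, or a polynomial-time method for a fixed number of decomposable marginals.

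A small example shows why a condition is needed. We write a graph as the list of its cliques. The star $[12][23][24][25]$ has the marginals $[12][23]$ and $[24][25]$, and it lies in both of the MCSs

$$[124][235]\quad\text{and}\quad[125][234]. \tag{1}$$

These graphs appear in Example 3.1 of Kim (n.d.), and they contradict (i) and (ii). We will see that, with only two marginals, $\mathcal G$ can lie in $n^{(1-o(1))n}$ MCSs.

Our Theorem 4.1 replaces (i). It identifies and counts the MCSs containing $\mathcal G$, and says precisely when there is only one. Theorem 5.1 replaces (ii). For each fixed $m$ it decides existence and uniqueness in polynomial time, for any prescribed edges and without access to $\mathcal G$.

There are seven sections. Section 2 fixes notation. Section 3 introduces conflict graphs and uses them to recognize MCSs. Section 4 contains the counting and uniqueness theorems, and section 5 the algorithm. Section 6 shows that neither the bound on $m$ nor decomposability can simply be dropped from the polynomial-time result, and section 7 concludes. The longer proofs are in the Appendix.

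## 2 Notation and graph terminology

Graphs are finite, simple and undirected, and need not be connected. We write $\mathcal G[A]$ for the subgraph induced on $A$, $\mathcal G-S$ for the result of deleting $S$, and $bd_{\mathcal G}(A)$ for the set of nodes outside $A$ with a neighbor in $A$. A *clique* is a maximal complete set. We say that $\mathcal H$ *contains* $\mathcal G$ if they have the same nodes and every edge of $\mathcal G$ is an edge of $\mathcal H$.

A component $K$ of $\mathcal G-S$ is *full* if $bd_{\mathcal G}(K)=S$. The sets $S$ with at least two full components are the *minimal separators*, and $\sigma(\mathcal G)$ denotes their collection. For connected decomposable graphs these are Kim's minimal connectors. Any two nonadjacent nodes lie in different full components of some minimal separator.

The *node-subgraph*, or marginal, $\mathcal G_A$ has node set $A$. Two nodes are adjacent in it when some path of $\mathcal G$ joins them with no interior node in $A$.

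Given graphs $\mathcal G_i$ on nonempty sets $V_i$, $i=1,\dots,m$, put

$$V=\bigcup_i V_i,\qquad n=|V|,\qquad \Sigma=\bigcup_i\sigma(\mathcal G_i).$$

A graph $\mathcal H$ on $V$ is a *combined structure* if $\mathcal H_{V_i}=\mathcal G_i$ for all $i$. It is an *MCS* if no other combined structure contains it. Adding edges to $\mathcal H$ can only add edges to $\mathcal H_{V_i}$, so this agrees with the definition by single added edges.

A graph is *decomposable* if it has no chordless cycle of length four or more. A *junction tree* is a tree on the cliques in which the cliques containing any given node form a subtree. The *label* of its edge $CC'$ is $C\cap C'$. We use the following standard facts (Dirac, 1961; Gavril, 1974; Blair and Peyton, 1993).

- **(D1)** Decomposability is equivalent to each of the following: all minimal separators are complete; a junction tree exists; the graph is the intersection graph of a family of subtrees of a tree.
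- **(D2)** The labels of a junction tree are exactly the minimal separators. The label of an edge separates the remaining nodes on its two sides. A decomposable graph on $n$ nodes has at most $n$ cliques, and so fewer than $n$ minimal separators.
- **(D3)** If $\mathcal G$ is decomposable and $S$ is complete, every full component of $\mathcal G-S$ has a node adjacent to all of $S$. Hence, if $Q$ is a clique and $K$ is a component of $\mathcal G-Q$, then $bd_{\mathcal G}(K)$ is a proper subset of $Q$ and belongs to $\sigma(\mathcal G)$.
- **(D4)** Gluing decomposable graphs along a common complete set gives a decomposable graph.

## 3 Conflict graphs and combined model structures

The first three lemmas are essentially known. We include proofs in the forms that we need. The separator inclusion in the first is due, for decomposable graphs, to Kim (n.d., 2006).

**Lemma 3.1** *Let $S\subseteq A$. The components of $\mathcal H_A-S$ are the nonempty sets $K\cap A$, where $K$ is a component of $\mathcal H-S$, and $bd_{\mathcal H_A}(K\cap A)=bd_{\mathcal H}(K)$. Consequently $\sigma(\mathcal H_A)\subseteq\sigma(\mathcal H)$, and $\mathcal H_A$ is decomposable whenever $\mathcal H$ is.*

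**Proof:** A path of $\mathcal H-S$ between nodes of $A$ becomes a path of $\mathcal H_A-S$ when its nodes outside $A$ are skipped. Conversely, each edge of $\mathcal H_A$ expands to a path whose interior avoids $A$, and hence $S$. This gives the components, and the inclusion $bd_{\mathcal H_A}(K\cap A)\subseteq bd_{\mathcal H}(K)$. For the reverse inclusion, walk from $s\in bd_{\mathcal H}(K)$ into $K$ until $A$ is first met. The last assertions follow, using (D1). □

**Lemma 3.2** *Every graph $\mathcal L$ is contained in a decomposable graph $\mathcal L^+$, computable in polynomial time, such that $\mathcal L-S$ and $\mathcal L^+-S$ have the same components whenever $S$ is complete in $\mathcal L$.*

**Proof:** Let $\mathcal L^+$ be an edge-minimal decomposable graph containing $\mathcal L$. One can be found in polynomial time (Rose, Tarjan and Lueker, 1976). Deleting its edges between different components of $\mathcal L-S$ leaves a decomposable graph containing $\mathcal L$, by (D4). By minimality there are no such edges. □

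Let $\mathcal G$ be decomposable, $S\in\sigma(\mathcal G)$, and $K$ a full component of $\mathcal G-S$. Let $\mathcal C(S)$ be the set of cliques containing $S$, and put

$$\mathcal C(S,K)=\{C\in\mathcal C(S):C\subseteq S\cup K\},\qquad \sigma(S,K)=\{S'\in\sigma(\mathcal G):S\subsetneq S'\subseteq S\cup K\}.$$

By (D3) the sets $\mathcal C(S,K)$ are nonempty and partition $\mathcal C(S)$. An *$S$-link* is a pair of cliques, one from $\mathcal C(S,K)$ and one from $\mathcal C(S,K')$, with $K\ne K'$. We also regard it as an edge between $K$ and $K'$. The next lemma underlies the enumeration of junction trees by Thomas and Green (2009).

**Lemma 3.3** *The junction trees of $\mathcal G$ are exactly the graphs on its cliques obtained by choosing, independently for each $S\in\sigma(\mathcal G)$, a set of $S$-links that forms a spanning tree on the full components of $\mathcal G-S$. In every junction tree, $\mathcal C(S,K)$ is a subtree whose edges are those with label in $\sigma(S,K)$.*

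**Proof:** In a junction tree $T$, the set $\mathcal C(S)$ is a subtree. An edge of this subtree with label larger than $S$ stays within one $\mathcal C(S,K)$. By (D2), no $\mathcal C(S,K)$ has members on both sides of an edge labeled $S$. This proves the last assertion and shows that $T$ has the stated form.

Any other graph $T'$ of that form has as many edges as $T$. By induction on decreasing $|S|$, each $\mathcal C(S)$ is connected in $T'$: an edge of $T$ inside $\mathcal C(S,K)$ can be replaced by a path of $T'$ in $\mathcal C(S')$, where $S'\supsetneq S$ is its label, and the $S$-links connect the different $\mathcal C(S,K)$. Thus every edge of $T$ can be replaced by a path of $T'$ whose cliques contain its label. So $T'$ is a junction tree. □

**Definition 3.1** *Let $\mathcal G$ be a decomposable combined structure and $S\in\sigma(\mathcal G)$. The* conflict graph *$\Gamma_S(\mathcal G)$ has the full components of $\mathcal G-S$ as vertices. Two of them are adjacent if some $V_i$ contains $S$ and meets both.*

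By Lemma 3.1, $\Sigma\subseteq\sigma(\mathcal G)$, and

$$\Gamma_S(\mathcal G)\text{ has an edge if and only if }S\in\Sigma. \tag{2}$$

A *coloring* of a graph is a partition of its vertices into nonempty independent sets. It is *complete* if every two classes are joined by an edge (Harary, Hedetniemi and Prins, 1967). Any coloring can be made complete by merging classes.

Let $T$ be a junction tree of $\mathcal G$ and $X$ a set of its edges. Group together the cliques connected through $X$, and let $\mathcal G(T,X)$ be the graph obtained by making the union of each group complete. For $S\in\sigma(\mathcal G)$, let $\mathcal P_S(X)$ be the partition of the full components of $\mathcal G-S$ generated by the $S$-links in $X$.

**Lemma 3.4** *Let $\mathcal G$ be a decomposable combined structure and $\mathcal H=\mathcal G(T,X)$.*

*(i) $\mathcal H$ is decomposable, its cliques are the unions of the groups, and $\sigma(\mathcal H)=\{S\in\sigma(\mathcal G):|\mathcal P_S(X)|\ge2\}$.*

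*(ii) Two full components of $\mathcal G-S$ lie in the same component of $\mathcal H-S$ if and only if they are in the same class of $\mathcal P_S(X)$. For $S\in\sigma(\mathcal H)$, this gives a bijection between the classes and the full components of $\mathcal H-S$.*

*(iii) $\mathcal H$ is a combined structure if and only if each $\mathcal P_S(X)$ is a coloring of $\Gamma_S(\mathcal G)$.*

**Proof:** Contract the edges in $X$. The unions containing a given node form a subtree of the contracted tree. Two neighboring unions meet in the label of the edge between them, which is a proper subset of both. Hence the contracted tree is a junction tree of $\mathcal H$. It has $|\mathcal P_S(X)|-1$ edges labeled $S$, which proves (i).

An $S$-link in $X$ connects its two components in $\mathcal H-S$. If $K$ and $K'$ are in different classes, the path of $T$ from $\mathcal C(S,K)$ to $\mathcal C(S,K')$ has an edge labeled $S$ outside $X$. Then $S$ separates them in $\mathcal H$ by (D2). For $S\in\sigma(\mathcal H)$, Lemma 3.3 shows that $\mathcal H-S$ has exactly $|\mathcal P_S(X)|$ full components. This proves (ii).

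Suppose that $K$ and $K'$ are in one class and conflict through $V_i$. By Lemma 3.1, $S$ separates $K\cap V_i$ from $K'\cap V_i$ in $\mathcal G_i$ but not in $\mathcal H_{V_i}$. Conversely, suppose that all the partitions are colorings, and let $u,v$ be nonadjacent in $\mathcal G_i$. They lie in different full components of $\mathcal G_i-S$ for some $S$, and hence in adjacent vertices of $\Gamma_S(\mathcal G)$. By (ii), $S$ separates them in $\mathcal H$, so they are nonadjacent in $\mathcal H_{V_i}$. □

Every $S$-link $CC'$ belongs to some junction tree. If its two components are not in conflict, Lemma 3.4 shows that making $C\cup C'$ complete gives another decomposable combined structure, with no new minimal separator. We call this operation a *join*.

**Theorem 3.1** *(i) A decomposable combined structure $\mathcal H$ is an MCS if and only if $\Gamma_S(\mathcal H)$ is a complete graph for every $S\in\sigma(\mathcal H)$. In that case $\sigma(\mathcal H)=\Sigma$.*

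*(ii) An MCS that contains a decomposable combined structure is decomposable.*

**Proof:** (i) If some conflict graph is not complete, a join enlarges $\mathcal H$. Now suppose that all are complete, and that a combined structure $\mathcal H'$ contains $\mathcal H$ and a further edge $xy$. Choose $S$ so that $x$ and $y$ lie in different full components $K,K'$ of $\mathcal H-S$. Some $V_i\supseteq S$ has nodes $u\in K$ and $v\in K'$. By Lemma 3.1, $S$ separates $u$ from $v$ in $\mathcal G_i$, and therefore in $\mathcal H'$. The edge $xy$ contradicts this. The last statement follows from (2).

(ii) Let $\mathcal H$ be such an MCS. By Lemma 3.1 and (D1), every member of $\Sigma$ is complete in the decomposable structure, and so in $\mathcal H$. Nonadjacent nodes of $\mathcal G_i$ are separated in $\mathcal H$ by a member of $\sigma(\mathcal G_i)$, and by Lemma 3.2 they remain separated by it in $\mathcal H^+$. Thus $\mathcal H^+$ is a combined structure, and $\mathcal H^+=\mathcal H$. □

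The identity $\sigma(\mathcal H)=\Sigma$ is due to Kim (n.d., 2006). Theorem 4.2 of Kim (n.d.) asserts that all MCSs are decomposable, but the hypothesis in (ii) is needed.

**Example 3.1** The graphs $[123][234]$ and $[567][678]$ are marginals of the decomposable graph $[123][234][45][567][678]$. Another combined structure is $[1256][3478][27][36]$. Adding the edge $23$ would create the marginal edge $58$, and adding $67$ would create $14$. So every MCS containing it has the chordless cycle $2,6,3,7$.

## 4 Number and uniqueness of maximal combined structures

For positive integers $a_1,\dots,a_r$, define

$$h(a_1,\dots,a_r)=a_1\cdots a_r\,(a_1+\cdots+a_r-r+1)^{r-2}.$$

Let $A_1,\dots,A_r$ be disjoint sets of these sizes. Choose $r-1$ pairs of elements that form a tree on the indices $1,\dots,r$. We call the partition of $\bigcup_jA_j$ generated by these pairs a *gluing*.

**Lemma 4.1** *The number of distinct gluings is $h(a_1,\dots,a_r)$.*

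**Proof:** To a partition, associate the bipartite multigraph on indices and blocks that has one edge for each element. A gluing has $b=\sum_j a_j-r+1$ blocks. Its multigraph is connected and has $r+b-1$ edges, so it is a tree. Conversely, if the multigraph is a tree, spanning each block by a tree of pairs shows that the partition is a gluing.

The number of spanning trees of $K_{r,b}$ with degrees $a_1,\dots,a_r$ on the first side is $b^{r-1}(b-1)!/\prod_j(a_j-1)!$ (see Moon, 1970). Multiply by $\prod_j a_j!$ to name the edges by elements, and divide by $b!$ to forget the numbering of the blocks. □

**Theorem 4.1** *Let $\mathcal G$ be a decomposable graph on $V=\bigcup_iV_i$, and let $\mathcal G_i=\mathcal G_{V_i}$ and $\Gamma_S=\Gamma_S(\mathcal G)$.*

*(i) The MCSs containing $\mathcal G$ are exactly the graphs $\mathcal G(T,X)$ for which every $\mathcal P_S(X)$ is a complete coloring of $\Gamma_S$.*

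*(ii) Their number is*

$$N=\sum_{(\mathcal P_S)}\ \prod_{S\in\sigma(\mathcal G)}\ \prod_{\Phi\in\mathcal P_S}h\big(a_{S,K}:K\in\Phi\big),\qquad a_{S,K}=1+\sum_{S'\in\sigma(S,K)}\big(|\mathcal P_{S'}|-1\big), \tag{3}$$

*where the outer sum runs over all choices of one complete coloring $\mathcal P_S$ of each $\Gamma_S$.*

*(iii) $N=1$ if and only if the following hold for every $S\in\sigma(\mathcal G)$:*

- *(U1) being equal or nonadjacent is an equivalence relation on the vertices of $\Gamma_S$;*
- *(U2) every vertex $K$ of $\Gamma_S$ with $\sigma(S,K)\cap\Sigma\neq\emptyset$ is adjacent to all the other vertices.*

**Proof:** See the Appendix.

Conditions (U1) and (U2) can be checked in time polynomial in both $n$ and $m$.

**Example 4.1** For the star in section 1, $\Gamma_{\{2\}}$ consists of two disjoint edges, so (U1) fails. It has two complete colorings, which give the two graphs in (1).

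Next take $\mathcal G=[123][234][356][367]$, with $V_1=\{1,2,3,4\}$ and $V_2=\{3,5,6,7\}$. Here (U1) holds throughout, but (U2) fails at $S=\{3\}$, and $N=h(2,2)=4$. Each MCS joins one of the first two cliques to one of the last two.

Finally, let $\mathcal G$ be a star on $n$ nodes. Let $V_1$ consist of the center and $q\geq 1$ leaves, and $V_2$ of all the leaves. The conflict graph is a complete graph on $q$ vertices together with isolated vertices, so $N=q^{n-1-q}$. With $q=\lceil n/\log n\rceil$ this is $n^{(1-o(1))n}$. The exponent is asymptotically the largest possible: by (i) each MCS containing $\mathcal G$ is determined by a partition of its cliques, so $N\le n^n$.

The next theorem determines the graphs for which assertion (i) of section 1 holds with no condition on the marginals. It does not assume decomposability.

**Theorem 4.2** *For any graph $\mathcal G$ on $V$, the following are equivalent.*

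*(a) For every cover $V_1,\dots,V_m$ of $V$, exactly one MCS of $\mathcal G_{V_1},\dots,\mathcal G_{V_m}$ contains $\mathcal G$.*

*(b) $\mathcal G-S$ has exactly two components for every $S\in\sigma(\mathcal G)$.*

*Under (b), two nodes are adjacent in that MCS if and only if no member of $\Sigma$ separates them in $\mathcal G$.*

**Proof:** Assume (b), and let $\mathcal H^*$ be the graph described in the last sentence. It contains $\mathcal G$, and $\mathcal H^*-S$ has the same components as $\mathcal G-S$ for each $S\in\Sigma$. Nonadjacent nodes of $\mathcal G_i$ are therefore separated in $\mathcal H^*$ by a member of $\sigma(\mathcal G_i)$. So $\mathcal H^*$ is a combined structure.

Let $\mathcal H$ be any combined structure containing $\mathcal G$, and let $S\in\Sigma$. By Lemma 3.1, $\mathcal H-S$ has at least two components. Each is a union of components of $\mathcal G-S$, so by (b) they are the same two components. Hence $\mathcal H^*$ contains $\mathcal H$, which proves (a).

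If (b) fails, some $\mathcal G-S$ has full components $K,K'$ and a third component $K''$. Pick $u\in K$, $v\in K'$ and $x\in K''$. Let $V_1=S\cup\{u,v\}$, and cover the other nodes by singletons. In $\mathcal G_1$ the nodes $u,v$ are nonadjacent, both are adjacent to all of $S$, and $bd_{\mathcal G}(K'')$ is complete. So adding either $xu$ or $xv$ to $\mathcal G$ changes no marginal, while adding both creates the marginal edge $uv$. The two enlarged graphs lie in different MCSs. □

## 5 Combining node-subgraphs when the joint structure is unknown

In applications only the marginals are available, perhaps with some edges required on subject-matter grounds. The marginals may also be incompatible.

**Theorem 5.1** *Let $\mathcal G_1,\dots,\mathcal G_m$ be any decomposable graphs and $\mathcal F$ any graph on $V$. In time $(2n)^m(n+m)^{O(1)}$ one can decide whether the number of decomposable MCSs containing $\mathcal F$ is zero, one, or larger. Within the same bound one can construct such an MCS, if there is one, and find all the pairs that are adjacent in at least one of them.*

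We use dynamic programming over separators and their components. This general method comes from work on treewidth and constrained triangulation (Arnborg, Corneil and Proskurowski, 1987; McMorris, Warnow and Wimer, 1994; Bouchitté and Todinca, 2001). The difficulty here is that the graph to be separated is unknown. We deal with it by recording where a clique of that graph falls in each marginal.

A *solution* is a decomposable combined structure containing $\mathcal F$. All members of $\Sigma$ are minimal separators of every solution. So we may assume that $|\Sigma|<n$, and we add edges to $\mathcal F$ so that **every member of $\Sigma$ is complete in $\mathcal F$**. A solution $\mathcal H$ is *tight* if $\sigma(\mathcal H)=\Sigma$. By Theorem 3.1, fewer than $n$ joins turn any solution into a decomposable MCS, which is tight.

Let $\mathcal J$ be a graph on $U\subseteq V$. Write $\mathcal J_i$ for $\mathcal J_{U\cap V_i}$. For $Z\subseteq U$, let $\rho_i(\mathcal J,Z)$ be the set of last nodes of the paths that start in $Z$ and meet $V_i$ exactly in their last node. Paths of length zero are allowed. Put $\rho=(\rho_1,\dots,\rho_m)$.

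If $Q$ is complete and $Q\not\subseteq V_i$, then $\rho_i(\mathcal J,Q)$ is the boundary of the component of $\mathcal J-V_i$ that contains $Q\setminus V_i$. It follows that $\rho_i(\mathcal J,Q)$ is complete in $\mathcal J_i$ for every complete $Q$, and that for $S\subseteq Q$,

$$\rho_i(\mathcal J,S)=\begin{cases}S&\text{if }S\subseteq V_i,\\ \rho_i(\mathcal J,Q)&\text{otherwise.}\end{cases} \tag{4}$$

**Lemma 5.1** *Let $Q,K_1,\dots,K_k$ be disjoint sets and $S_j\subseteq Q$. Let $\mathcal J^j$ be a graph on $S_j\cup K_j$ in which $S_j$ is complete, and let $\mathcal J$ be the union of these graphs and the complete graph on $Q$. Then*

$$\rho_i(\mathcal J,Q)\cap K_j=\rho_i(\mathcal J^j,S_j)\cap K_j,$$

*and $\mathcal J_i$ is the union of the graphs $\mathcal J^j_i$ and the complete graph on $\rho_i(\mathcal J,Q)$.*

**Proof:** For the first assertion, start a path at its last visit to $Q$. For the second, consider a path with ends in $V_i$ and interior outside $V_i$. If it has an interior node in $Q$, or is an edge within $Q$, both ends are in $\rho_i(\mathcal J,Q)$. Otherwise it lies in a single $\mathcal J^j$. The reverse inclusions are immediate. □

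**Definition 5.1** *For a tuple $c=(C_1,\dots,C_m)$ with $C_i\subseteq V_i$, let $\mathcal L(c)$ be the graph on $V$ formed by the edges of $\mathcal F$ and, for each $i$, the edges of $\mathcal G_i$ with an end outside $C_i$. Let $c|S$ be the tuple obtained by replacing $C_i$ with $S$ whenever $S\subseteq V_i$. We call $c$ a* frame *if each $C_i$ is a clique of $\mathcal G_i$, or a member of $\Sigma$ that is complete in $\mathcal G_i$.*

There are at most $(2n)^m$ frames.

**Lemma 5.2** *Let $\mathcal H$ be a solution, $Z$ a complete set of $\mathcal H$, and $c=\rho(\mathcal H,Z)$.*

*(i) $bd_{\mathcal L(c)}(K)\subseteq bd_{\mathcal H}(K)$ for each component $K$ of $\mathcal H-Z$.*

*(ii) If $\mathcal H$ is tight and $Z$ is a clique, then $c$ is a frame.*

**Proof:** (i) The edges of $\mathcal F$ belong to $\mathcal H$. An edge of $\mathcal G_i$ from $K$ to a node outside $K\cup bd_{\mathcal H}(K)$ comes from a path with an interior node in $Z$. Both its ends are then in $C_i$.

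(ii) The set $C_i$ is complete in $\mathcal G_i$. If it is not a clique, some $w\in V_i\setminus C_i$ is adjacent in $\mathcal G_i$ to all of $C_i$. By Lemma 3.1, $w$ lies in a full component of $\mathcal H-C_i$. By (D3), $C_i\neq Z$, so $Z\not\subseteq V_i$. The component of $\mathcal H-V_i$ containing $Z\setminus V_i$ is then a second full component of $\mathcal H-C_i$. Hence $C_i\in\sigma(\mathcal H)=\Sigma$. □

The next lemma is the main step. It shows that a solution can be rearranged so that its components at a clique can be read from the known graph $\mathcal L(c)$.

**Lemma 5.3** *Let $\mathcal H$ be a tight solution, $Q$ a clique of it, $c=\rho(\mathcal H,Q)$, and $W$ a union of components of $\mathcal H-Q$. Then there are a tight solution $\mathcal H'$ and a clique $Q'$ of $\mathcal H'$ such that*

*(i) $Q\subseteq Q'\subseteq Q\cup W$, $\rho(\mathcal H',Q')=c$, and $W\setminus Q'$ is a union of components of $\mathcal H'-Q'$;*

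*(ii) each of these components $K$ induces a connected subgraph of $\mathcal L(c)$, and $bd_{\mathcal L(c)}(K)=bd_{\mathcal H'}(K)$.*

**Proof:** See the Appendix.

We now describe the algorithm. A *task* is a triple $(c,S,P)$ in which $c$ is a frame and either

- $S\in\Sigma$ and $P$ is a component of $\mathcal L(c|S)-S$, or
- $(S,P)=(\emptyset,V)$.

Put $U=S\cup P$. A *partial solution* on $(S,P)$ is a decomposable graph $\mathcal J$ on $U$ that contains $\mathcal F[U]$ and satisfies $\mathcal J_i=\mathcal G_i[U\cap V_i]$ for all $i$. Its *key* is $(S,P,\rho(\mathcal J,S)\cap P)$, with the intersection taken in each coordinate.

The algorithm keeps a table, initially empty, with at most one partial solution per key. It treats the tasks in order of increasing $|P|$ by the following rules.

**(R1)** List the *candidates*. These are the nonempty sets $K\subsetneq P$ that are connected in $\mathcal L(c)$, whose boundary $S_K=bd_{\mathcal L(c)}(K)$ belongs to $\Sigma$ and lies in $U$, and whose key $(S_K,K,c\cap K)$ is in the table.

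**(R2)** Look for a family of candidates, pairwise disjoint and nonadjacent in $\mathcal L(c)$, that covers $U\cap\bigcup_i(V_i\setminus C_i)$. The family may be empty.

**(R3)** If one is found, let $Q$ be the uncovered part of $U$. Form the union $\mathcal J$ of the complete graph on $Q$ and the stored graphs of the chosen candidates. Store $\mathcal J$ under the key $(S,P,(c|S)\cap P)$, unless that key is already present.

The Appendix proves Theorem 5.1 by showing that (R2) takes polynomial time, and that the table receives an entry for $(\emptyset,V)$ exactly when a solution exists.

## 6 Combining many marginals or non-decomposable marginals

**Theorem 6.1** *(i) Suppose that $m$ is part of the input and every $\mathcal G_i$ is a path on three nodes. It is NP-complete to decide whether a decomposable combined structure exists, and coNP-complete to decide whether a given decomposable MCS is the only one.*

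*(ii) For arbitrary graphs, it is NP-complete to decide whether a combined structure exists, even when $m=2$ and $\mathcal G_2$ is a fixed decomposable graph on five nodes.*

**Proof:** See the Appendix.

## 7 Further discussion and concluding remarks

Theorem 4.1 shows that uniqueness can fail for exactly two reasons. The marginals may allow several ways of grouping the components at a separator, which is a failure of (U1). Or a grouped component may contain several cliques that must remain distinct, any of which can receive the other components. This is a failure of (U2). Formula (3) counts both kinds of choice.

The two parts of Kim's theorem turn out to differ in difficulty. Uniqueness of the MCS containing $\mathcal G$ is decided by a local condition for every $m$. Uniqueness of the decomposable MCS containing an edge-subgraph is decidable in polynomial time for fixed $m$, but is coNP-hard in general, already for the edgeless subgraph.

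We have not determined whether the factor $(2n)^m$ can be replaced by a function of $m$ alone. Nor have we settled the complexity, for fixed $m$, of combining decomposable marginals into a graph that need not be decomposable.

## Appendix: Proofs

**Proof of Theorem 4.1:** (i) Suppose that $\mathcal H=\mathcal G(T,X)$ is a combined structure, and let $S\in\sigma(\mathcal H)$ with $S\subseteq V_i$. By Lemma 3.1, a node of $V_i$ lies in a full component of $\mathcal H-S$ if and only if it lies in one of $\mathcal G_i-S$, and hence if and only if it lies in one of $\mathcal G-S$. So, under the bijection of Lemma 3.4 (ii), two vertices of $\Gamma_S(\mathcal H)$ are adjacent exactly when their classes are joined by an edge of $\Gamma_S$. By Lemma 3.4 and Theorem 3.1, $\mathcal G(T,X)$ is therefore an MCS if and only if all the $\mathcal P_S(X)$ are complete colorings.

It remains to show that every MCS $\mathcal H$ containing $\mathcal G$ has the form $\mathcal G(T,X)$. By Theorem 3.1, $\mathcal H$ is decomposable and $\sigma(\mathcal H)=\Sigma\subseteq\sigma(\mathcal G)$. Fix a junction tree $T'$ of $\mathcal H$. We claim:

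$$\text{if a clique }Q\text{ of }\mathcal H\text{ contains }S\in\Sigma,\text{ then }S\subsetneq C\subseteq Q\text{ for some clique }C\text{ of }\mathcal G. \tag{5}$$

We may take $S$ maximal among the members of $\Sigma$ inside $Q$. Let $D$ be the full component of $\mathcal H-S$ containing $Q\setminus S$. By Lemma 3.3, the cliques of $\mathcal H$ between $S$ and $S\cup D$ form a subtree of $T'$ whose labels properly contain $S$. By the maximality of $S$, this subtree consists of $Q$ alone.

Since $\Gamma_S(\mathcal H)$ is complete, $D$ meets some $V_i\supseteq S$. Using Lemma 3.1 as above, we see that $D$ contains a full component $K$ of $\mathcal G-S$. Any $C\in\mathcal C(S,K)$ lies in a clique of $\mathcal H$ between $S$ and $S\cup D$, that is, in $Q$. This proves (5).

A set that lies in $Q$ and in another clique of $\mathcal H$ lies in the label of an edge of $T'$ at $Q$. By (5), it is then a proper subset of a clique of $\mathcal G$ inside $Q$. This has two consequences. First, each clique of $\mathcal G$ lies in exactly one clique of $\mathcal H$. Second, each clique of $\mathcal G[Q]$ is a clique of $\mathcal G$, since otherwise it would extend outside $Q$ and lie in a second clique of $\mathcal H$.

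Take a junction tree of each $\mathcal G[Q]$, and let $X$ be the set of all their edges. For each edge $QQ'$ of $T'$, use (5) to connect a clique of $\mathcal G[Q]$ to a clique of $\mathcal G[Q']$, both containing $Q\cap Q'$. In the resulting tree $T$, the cliques containing any given node are connected. So $T$ is a junction tree of $\mathcal G$, and $\mathcal H=\mathcal G(T,X)$.

(ii) For an MCS $\mathcal H=\mathcal G(T,X)$, write $C\approx C'$ when these cliques of $\mathcal G$ lie in the same clique of $\mathcal H$. This is the equivalence relation generated by $X$, and it determines and is determined by $\mathcal H$. By Lemma 3.4 (ii), $\mathcal H$ also determines the colorings $\mathcal P_S(X)$. We therefore fix complete colorings $(\mathcal P_S)$ and count the relations $\approx$ that go with them.

Every forest of $S$-links extends to a spanning tree on the full components. So, by Lemma 3.3, the relevant sets $X$ are the unions $\bigcup_S X_S$, where each $X_S$ is an independently chosen set of $S$-links forming a spanning tree on each class of $\mathcal P_S$.

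Let $\approx_S$ be the restriction of $\approx$ to $\mathcal C(S)$. These restrictions together generate $\approx$. As $\mathcal C(S)$ is a subtree of $T$, the relation $\approx_S$ is generated by the $X_{S'}$ with $S'\supseteq S$. Similarly, the restriction of $\approx$ to the subtree $\mathcal C(S,K)$ is generated by the relations $\approx_{S'}$ with $S'\in\sigma(S,K)$. It has $a_{S,K}$ classes, because exactly $|\mathcal P_{S'}|-1$ edges labeled $S'$ lie outside $X$.

Now specify the relations $\approx_S$ in order of decreasing $|S|$. The earlier relations do not depend on $X_S$, and they determine the set $A_K$ of classes within each $\mathcal C(S,K)$. To specify $\approx_S$ is to choose, for each $\Phi\in\mathcal P_S$, a gluing of the sets $A_K$ with $K\in\Phi$. Every such choice is produced by some $X_S$, and different choices give different relations. By Lemma 4.1 there are $\prod_{\Phi}h(a_{S,K}:K\in\Phi)$ choices, whatever the earlier ones were. Multiplying over $S$ and summing over the colorings gives (3).

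(iii) All terms of (3) are positive integers. So $N=1$ exactly when there is one term and it equals one.

Any two nonadjacent vertices share a class in some complete coloring: start with that pair and singletons, then merge classes. Hence a graph with only one complete coloring satisfies (U1). Conversely, under (U1) the equivalence classes form the only complete coloring.

Next, $h(a_1,\dots,a_r)=1$ if and only if $r=1$ or all $a_j=1$. By (2), $|\mathcal P_{S'}|>1$ exactly when $S'\in\Sigma$. So $a_{S,K}>1$ exactly when $\sigma(S,K)$ meets $\Sigma$. The single term equals one if and only if each such $K$ is a class by itself, which is (U2). □

**Proof of Lemma 5.3:** The pair $(\mathcal H,Q)$ satisfies (i). Among all pairs $(\mathcal H',Q')$ of a tight solution and a clique satisfying (i), choose one with $|Q'|$ largest and, subject to this, with the most components of $\mathcal H'-Q'$. Let $K\subseteq W$ be such a component and $S=bd_{\mathcal H'}(K)$. By (D3), $S\in\Sigma$ and $S\ne Q'$. By Lemma 5.2, $bd_{\mathcal L(c)}(K)\subseteq S$.

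*The boundaries agree.* Suppose first that some $V_i\supseteq S$ meets $K$. Then $C_i\cap K=\emptyset$, because paths from $Q'$ into $K$ pass through $S$. By Lemma 3.1, every node of $S$ has a $\mathcal G_i$-neighbor in $K$. These edges belong to $\mathcal L(c)$, so $bd_{\mathcal L(c)}(K)=S$.

If there is no such $i$, then $K$ is isolated in $\Gamma_S(\mathcal H')$. Choose a clique $Q^*$ with $S\subsetneq Q^*\subseteq S\cup K$, and join it to $Q'$. This gives a tight solution $\mathcal H''$ with clique $Q''=Q'\cup Q^*$. Starting paths at their last visit to $Q''$ gives

$$\rho_i(\mathcal H'',Q'')=C_i\cup\rho_i(\mathcal H',Q^*).$$

If $S\not\subseteq V_i$, the last set equals $C_i$ by (4). If $S\subseteq V_i$, then $K$ misses $V_i$, and the last set is $S\subseteq C_i$. Thus $(\mathcal H'',Q'')$ satisfies (i), contrary to the maximality of $|Q'|$.

*The set $K$ is connected in $\mathcal L(c)$.* Suppose that $K$ splits into nonempty parts $K_1,K_2$ with no edge of $\mathcal L(c)$ between them. Then $bd_{\mathcal L(c)}(K_j)\subseteq S$. Put $U_j=S\cup K_j$ and $\mathcal J^j=\mathcal H'_{U_j}$ for $j=1,2$. Form $\mathcal H''$ by gluing $\mathcal H'-K$, $\mathcal J^1$ and $\mathcal J^2$ along $S$.

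By Lemma 3.1 and (D4), $\mathcal H''$ is decomposable, and $K_1,K_2$ are components of $\mathcal H''-Q'$ with boundary $S$. The graph $\mathcal H''$ contains $\mathcal F$, and $Q'$ is still a clique. We show that $\mathcal H''$ is a tight solution with $\rho(\mathcal H'',Q')=c$. As $\mathcal H''-Q'$ has one more component, this contradicts our choice.

Take a path of $\mathcal J^j$ whose interior avoids $V_i$, and expand its edges to obtain a walk in $\mathcal H'$. We claim that if the interior of the walk meets $V_i$, then each end $v\in V_i$ of the walk belongs to $C_i$. This is clear for $v\in S$. For $v\in K_j$, the nearest interior node in $V_i$ is a $\mathcal G_i$-neighbor of $v$ outside $U_j$. That edge is not in $\mathcal L(c)$, so $v\in C_i$.

As $C_i$ is complete in $\mathcal G_i$, the claim shows that all edges of $\mathcal J^j_i$ belong to $\mathcal G_i$. It also shows that $\rho_i(\mathcal J^j,S)\subseteq C_i$. In the other direction, a path of $\mathcal H'$ with ends in $U_j$ gives a path of $\mathcal J^j$ when its nodes outside $U_j$ are skipped. Hence

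$$\mathcal J^j_i=\mathcal G_i[U_j\cap V_i],\qquad \rho_i(\mathcal J^j,S)\cap K_j=C_i\cap K_j.$$

Every edge of $\mathcal G_i$ between $K_1$ and $K_2$ lies within $C_i$. Applying Lemma 5.1 at $Q'$ to both $\mathcal H'$ and $\mathcal H''$, we obtain $\rho(\mathcal H'',Q')=c$ and $\mathcal H''_{V_i}=\mathcal G_i$.

For tightness, put $U_0=V\setminus K$. Since $S$ is complete, $\mathcal H''_{U_j}=\mathcal H'_{U_j}$ for $j=0,1,2$. Let $R\in\sigma(\mathcal H'')$ with $R\ne S$. There are two cases.

- If $R\subsetneq S$, every component of $\mathcal H''-R$ meets $U_0$.
- Otherwise $R$ has a node $x\in U_j\setminus S$ for some $j$. All neighbors of $x$ are in $U_j$. So the complete set $R$ lies in $U_j$, and every full component of $\mathcal H''-R$ meets $U_j$.

In either case Lemma 3.1 gives $R\in\sigma(\mathcal H'_{U_j})\subseteq\sigma(\mathcal H')=\Sigma$ for some $j$. So $\mathcal H''$ is tight. □

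**Proof of Theorem 5.1:** *Every stored graph is a partial solution with the stated key.* Assume this for the earlier entries, and consider (R3). The chosen candidates are nonadjacent, so each $S_K$ lies in $Q$. Also $S\subseteq Q$. By (D4), $\mathcal J$ is decomposable.

An edge of $\mathcal L(c)[U]$ lies within $Q$ or within some $S_K\cup K$. In particular $\mathcal J$ contains $\mathcal F[U]$. The covering condition gives $Q\cap V_i=Q\cap C_i$. Together with the keys of the candidates and Lemma 5.1, this yields $\rho_i(\mathcal J,Q)=C_i\cap U$.

By the same lemma, $\mathcal J_i$ is the union of the complete graph on $C_i\cap U$ and the graphs $\mathcal G_i[(S_K\cup K)\cap V_i]$. All these edges are in $\mathcal G_i$. Conversely, an edge of $\mathcal G_i[U\cap V_i]$ that is not within $C_i$ belongs to $\mathcal L(c)$ and has an end in a chosen $K$. It therefore lies within $S_K\cup K$. So $\mathcal J$ is a partial solution, and (4) gives its key. In particular, an entry for $(\emptyset,V)$ is a solution.

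*A solution is found whenever one exists.* Let $\mathcal H$ be any tight solution. Suppose either that $(S,P)=(\emptyset,V)$, or that $S\in\Sigma$ and $P$ is a full component of $\mathcal H-S$ that is connected in $\mathcal L(\rho(\mathcal H,S))$. We show by induction on $|P|$, for all such $\mathcal H$ at once, that the key $(S,P,\rho(\mathcal H,S)\cap P)$ is present once the tasks of size $|P|$ have been treated.

Choose a clique $Q$ of $\mathcal H$ with $S\subsetneq Q\subseteq S\cup P$, and let $c=\rho(\mathcal H,Q)$. By (4), $c|S=\rho(\mathcal H,S)$. By both parts of Lemma 5.2, $(c,S,P)$ is a task.

Apply Lemma 5.3 with $W=P\setminus Q$, and let $K\subseteq W$ be a component of $\mathcal H'-Q'$. Its boundary $S_K$ is the same in $\mathcal H'$ and in $\mathcal L(c)$, and belongs to $\Sigma$ by (D3). For each $i$ we have

$$\rho_i(\mathcal H',S_K)\subseteq C_i,\qquad \rho_i(\mathcal H',S_K)\cap K=C_i\cap K.$$

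By the inclusion, $\mathcal L(\rho(\mathcal H',S_K))$ contains $\mathcal L(c)$, so $K$ is connected in it. Since $|K|<|P|$, induction applied to $\mathcal H'$ supplies the key $(S_K,K,c\cap K)$.

These components are therefore candidates. They are disjoint, and they are nonadjacent in $\mathcal L(c)$ because their boundaries lie in $Q'$. They cover $U\setminus Q'$, and $Q'\cap V_i\subseteq C_i$ for all $i$. So (R2) succeeds, and the required key is stored.

*Running time.* There are at most $(2n)^mn^2$ tasks. A candidate is a component of $\mathcal L(c)-S'$ for some $S'\in\Sigma$, so each task has at most $n^2$ candidates. Keys have polynomial length and can be kept in a search tree. Only (R2) needs further argument.

Say that two candidates *touch* if they intersect or are adjacent in $\mathcal L(c)$. Each $S_K$ is complete in $\mathcal F$, and so in $\mathcal L(c)$. By Lemma 3.2, each candidate has the same boundary in $\mathcal L(c)^+$ as in $\mathcal L(c)$. Thus two candidates touch exactly when some clique of $\mathcal L(c)^+$ meets both.

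The cliques meeting a connected set form a subtree of a junction tree. By (D1), the graph of touching pairs is therefore decomposable; compare Cameron and Hell (2006). A maximum-weight independent set of a decomposable graph can be found in polynomial time (Frank, 1976). Give each candidate the weight $|K\cap\bigcup_i(V_i\setminus C_i)|$. The family in (R2) exists exactly when the maximum weight is $|U\cap\bigcup_i(V_i\setminus C_i)|$.

*Uniqueness.* If a solution is found, enlarge it by joins to a decomposable MCS $\mathcal H$. For each non-edge $e$ of $\mathcal H$, run the algorithm again with $e$ added to $\mathcal F$. The run succeeds exactly when some decomposable MCS containing $\mathcal F$ has the edge $e$. Any MCS other than $\mathcal H$ has an edge outside $\mathcal H$. Hence $\mathcal H$ is the only one if and only if all these runs fail. □

**Proof of Theorem 6.1:** Marginals can be computed in polynomial time, so membership in NP and coNP is clear.

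(i) We adapt the hardness proof for the betweenness problem (Opatrny, 1979) so that it also controls uniqueness. Consider formulas made of clauses $\mathrm{NAE}(\alpha,\beta,\gamma)$, which require three literals not to be all equal, with a special variable $x_0$ required to be false. The equation $z=x\wedge y$ is equivalent to

$$\mathrm{NAE}(x,y,\bar z),\qquad \mathrm{NAE}(x,\bar z,x_0),\qquad \mathrm{NAE}(y,\bar z,x_0),$$

and $\mathrm{NAE}(\lambda,\lambda,x_0)$ forces $\lambda$ to be true. So a circuit of AND and NOT gates translates into such a formula with the same number of satisfying assignments. Satisfiability of these formulas is thus NP-hard. So is the existence of a second satisfying assignment when one is given: for a circuit $\varphi(y_1,\dots,y_k)$, translate $(u\wedge\varphi)\vee(\bar u\wedge\bar y_1\wedge\cdots\wedge\bar y_k)$.

For each clause, introduce two new variables $p,q$ with consecutive indices, and a node $w$. The node set consists of these nodes $w$, both literals of every variable $x_0,x_1,\dots$ (including the new ones), and three nodes $s,o,t$. Write $\langle a,b,d\rangle$ for the path with middle node $b$. The marginals are:

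- $\langle s,v,t\rangle$ for all $v\ne s,t$, and $\langle s,x_0,o\rangle$;
- $\langle x_j,v,\bar x_j\rangle$ for all $j$ and all $v\in\{o\}\cup\{x_l,\bar x_l:l<j\}$;
- $\langle p,o,\bar\alpha\rangle$, $\langle q,o,\bar\beta\rangle$, $\langle p,w,q\rangle$ and $\langle w,o,\gamma\rangle$ for each clause $\mathrm{NAE}(\alpha,\beta,\gamma)$.

In a combined structure, $s$ and $t$ are connected and every other node separates them. A shortest path from $s$ to $t$ therefore contains all the nodes, and having no chords it is the whole graph. So the combined structures are exactly the spanning paths from $s$ to $t$ in which each listed middle node lies between the other two. Each is a decomposable MCS.

Call a literal true when it lies on the same side of $o$ as $t$. The second group of marginals says that each side of $o$ has one literal of every variable, with indices increasing away from $o$. The truth values thus determine the order of the literals.

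In the third group, $p$ and $q$ take the values of $\alpha$ and $\beta$. If these differ, $w$ can be placed on either side of $o$. If they agree, $w$ must lie in the gap between the consecutive literals $p$ and $q$, and $\gamma$ must have the other value. So an assignment arises from a combined structure exactly when it satisfies the formula.

When a satisfying assignment is given, order each clause so that $\alpha$ and $\beta$ agree under it. Each $w$ then has a gap of its own, so this assignment arises from exactly one path. That path is the only MCS if and only if there is no second satisfying assignment.

(ii) Let $\mathcal Y$ be a connected graph on a set $A$ with $|A|\geq3$. It is NP-hard to decide whether $A$ is a union of three complete sets. Indeed, this is 3-colorability of the complement (Garey and Johnson, 1979), and adding a node adjacent to all others makes a graph connected without changing the answer.

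Let $\mathcal G_1$ consist of $\mathcal Y$ and two nonadjacent nodes $s,t$, each adjacent to all of $A$. Let $\mathcal G_2=[s\,b_1b_2b_3][t\,b_1b_2b_3]$.

If $A$ is a union of three complete sets, partition it into nonempty complete sets $A_1,A_2,A_3$. Starting from $\mathcal Y$, make $s$ adjacent to all of $A$, and $b_j$ adjacent to all of $A_j\cup\{t\}$. This graph has the marginals $\mathcal G_1$ and $\mathcal G_2$.

Conversely, let $\mathcal H$ be a combined structure. No $a\in A$ is adjacent in $\mathcal H$ to both $s$ and $t$, since $st$ is not an edge of $\mathcal G_2$. But $a$ is adjacent to both in $\mathcal G_1$, so it has some $b_j$ as a neighbor in $\mathcal H$. The neighbors of $b_j$ in $A$ are pairwise adjacent in $\mathcal G_1$. Hence three complete sets of $\mathcal Y$ cover $A$. □

## References

Arnborg, S., Corneil, D. G. and Proskurowski, A. (1987). Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods*, **8**, 277-284.

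Blair, J. R. S. and Peyton, B. (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation* (pp. 1-29). New York: Springer.

Bouchitté, V. and Todinca, I. (2001). Treewidth and minimum fill-in: grouping the minimal separators. *SIAM Journal on Computing*, **31**, 212-232.

Cameron, K. and Hell, P. (2006). Independent packings in structured graphs. *Mathematical Programming*, **105**, 201-213.

Dirac, G. A. (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, **25**, 71-76.

Frank, A. (1976). Some polynomial algorithms for certain graphs and hypergraphs. In *Proceedings of the Fifth British Combinatorial Conference* (pp. 211-226).

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. San Francisco: Freeman.

Gavril, F. (1974). The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory* B, **16**, 47-56.

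Harary, F., Hedetniemi, S. and Prins, G. (1967). An interpolation theorem for graphical homomorphisms. *Portugaliae Mathematica*, **26**, 453-462.

Keret, N., Taeb, A. and Shojaie, A. (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.

Kim, S.-H. (n.d.). Towards a statistical foundation in combining structures of decomposable graphical models. Manuscript, Korea Advanced Institute of Science and Technology.

Kim, S.-H. (2006). Properties of Markovian subgraphs of a decomposable graph. In *MICAI 2006: Advances in Artificial Intelligence*. Berlin: Springer.

Kim, S.-H. and Lee, S. (2008). Markovian combination of decomposable model structures: MCMoSt. Presented at the LMS Durham Symposium on Mathematical Aspects of Graphical Models.

McMorris, F. R., Warnow, T. J. and Wimer, T. (1994). Triangulating vertex-colored graphs. *SIAM Journal on Discrete Mathematics*, **7**, 296-306.

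Moon, J. W. (1970). *Counting Labelled Trees*. Montreal: Canadian Mathematical Congress.

Opatrny, J. (1979). Total ordering problem. *SIAM Journal on Computing*, **8**, 111-114.

Rose, D. J., Tarjan, R. E. and Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, **5**, 266-283.

Thomas, A. and Green, P. J. (2009). Enumerating the junction trees of a decomposable graph. *Journal of Computational and Graphical Statistics*, **18**, 930-940.
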